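# Universal Convexification with the Least Risk-Aversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Dvijotham, Fazel and Todorov showed that any objective that is bounded above becomes convex if its argument is perturbed by Gaussian noise, the result is scored by the entropic risk, and a large enough quadratic is added. We prove that the same quadratic suffices for a strictly smaller risk measure, an adjusted expected shortfall. This is the least monotone, law-invariant functional above the expectation that works for every noise density for which the entropic risk works. For Gaussian noise alone, we compute the exact lower envelope of all such functionals. On costs of normalized range $B$, the entropic risk can exceed the envelope by $\log B-1$. Our risk measure exceeds it by at most $\frac12\log\log B+O(1)$, and no functional improves the constant $\frac12$. We also determine the smallest possible gap between the convex surrogate and the smoothed objective for Lipschitz functions.

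## 1 INTRODUCTION

A convex surrogate is only as useful as it is close to the problem it replaces. The Universal Convexification theorem of Dvijotham, Fazel and Todorov [6, Theorem 3.1] states that

$$\theta\mapsto \frac1\alpha\log \mathbb E\,e^{\alpha f(\theta+\omega)}+\frac12\theta^TR\theta,\qquad \omega\sim\mathcal N(0,\Sigma),$$

is convex for every $f$ that is bounded above, provided $\alpha R\succeq\Sigma^{-1}$. The condition on $\alpha$ cannot be weakened. However, the surrogate strictly overestimates the expected cost whenever that cost is random, and it can do so by an arbitrarily large amount.

In this paper we determine how much risk-aversion convexity requires. Under the hypotheses of [6], we give a strictly smaller convex surrogate and prove that it is the least one valid for a natural class of noise distributions (section 3). For Gaussian noise alone there is no least surrogate. We compute the pointwise infimum and show that ours is, to leading order, as close to it as any single surrogate can be (section 3.2). The new surrogate can be exact on problems where the entropic one is arbitrarily bad, and the Lipschitz bound of [6] can be replaced by an exact minimax value (section 3.3). Section 4 gives a version for dynamical systems.

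### 1.1 RELATED WORK

The inequality behind [6] is the Euclidean case of Hamilton's matrix form [9] of the Li–Yau estimate. It follows from the fact that mixtures of log-convex functions are log-convex [10], and it is a key ingredient in the work of Eldan and Lee [7]. Later papers extend it to other semigroups [5, 8] or bound the logarithmic Hessian from the other side [3]. All of these keep the logarithm of an expectation as the object of study. We know of no earlier work that optimizes over the risk functional.

Adjusted expected shortfalls, including those defined by stochastic dominance against a benchmark, were introduced by Burzoni, Munari and Wang [4]. Replacing exponential moments by positive-part moments is a known way to sharpen tail bounds; see Pinelis [11]. Theorem 3.1 is a short combination of that idea with the argument of [6], and most of our work lies in the matching lower bounds and the Gaussian theory. Lemma 1(b) is a second-order relative of the Bakry–Ledoux gradient estimate for bounded heat flows [1].

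## 2 NOTATION

The variables $Z$, $U$ and $\mathcal E$ are standard normal, uniform on $(0,1)$ and standard exponential. We write $\phi$ and $\Phi$ for the normal density and distribution function, $\sim$ for equality in law, and $\operatorname{osc}X=\operatorname{ess\,sup}X-\operatorname{ess\,inf}X$. All functions are Borel.

Let $q_X$ be the nonincreasing quantile function of $X$, so that $q_X(U)\sim X$. If $\mathbb EX_+<\infty$ and $0<u\le1$, the expected shortfall is

$$\mathrm{ES}_u(X)=\frac1u\int_0^uq_X(v)\,dv=\inf_t\Big\{t+\frac1u\mathbb E(X-t)_+\Big\}.\tag{1}$$

It is convex in $X$, and for $u<1$ the infimum is attained at $t=q_X(u)$ [13].

We write $X\le_{st}Y$ if $\mathbb P(X>t)\le\mathbb P(Y>t)$ for all $t$. We write $X\le_{icx}Y$ if $\mathrm{ES}_u(X)\le\mathrm{ES}_u(Y)$ for all $u$, or equivalently $\mathbb E(X-t)_+\le\mathbb E(Y-t)_+$ for all $t$. If $W$ is integrable and $\chi$ is nondecreasing and 1-Lipschitz, then $q_W-\chi\circ q_W$ is nonincreasing. Hence

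$$\chi(W)-\mathbb E\chi(W)\le_{icx}W-\mathbb EW.\tag{2}$$

Put

$$N(x)=\mathbb P(|Z|\le x),\qquad a=N^{-1},\qquad J(u)=2a(u)\phi(a(u)).$$

Then $a(u)\ge u$ and $1-N(x)\le e^{-x^2/2}$. Also $J(0)=J(1)=0$ and $J'=1-a^2$, so $J$ is concave and $J(u)<u$ for $u>0$. For $\ell\ge0$, define the law of $T_\ell X$ and the number $D(X)$ by

$$\mathbb P(T_\ell X>t)=N\big(e^\ell a(\mathbb P(X>t))\big),\qquad D(X)=\int_{\mathbb R}J(\mathbb P(X>t))\,dt.$$

Finally, let $\xi=-\log|Z|$. If $\varphi$ is nondecreasing, then $T_\ell\,\varphi(\xi)\sim\varphi(\xi+\ell)$.

## 3 GENERAL OPTIMIZATION PROBLEMS

Consider minimizing $g(\theta)=f(\theta)+\frac12\theta^TR\theta$ over a convex set $\mathcal C\subset\mathbb R^k$. Fix $R,\Sigma\succ0$. Given a noise vector $\omega$ and a functional $\rho$, the surrogate objective is

$$g_\rho(\theta)=\rho\big(f(\theta+\omega)\big)+\tfrac12\theta^TR\theta .$$

Let $\kappa=\lambda_{\min}(\Sigma^{1/2}R\Sigma^{1/2})$. The condition of [6] reads $\alpha\ge1/\kappa$. The smallest surrogate it permits therefore uses

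$$H_\kappa(X)=\kappa\log\mathbb Ee^{X/\kappa}.$$

We replace this by

$$\rho_\kappa(X)=\sup_{0<u\le1}\big\{\mathrm{ES}_u(X)+\kappa\log u\big\}.$$

Let $\mathcal P_\Sigma$ be the set of positive densities $p$ for which $\log p(y)+\frac12y^T\Sigma^{-1}y$ is convex. It contains $\mathcal N(0,\Sigma)$.

A linear change of variables and a rescaling of costs reduce the statements of this section to the case

$$\Sigma=I,\qquad\kappa=1,\qquad R\succeq I,\qquad Re_1=e_1.$$

All proofs in this section and in the appendix use this normalization.

**Theorem 3.1 (Tighter Universal Convexification).**

(a) *If $f:\mathbb R^k\to\mathbb R$ is bounded above and $\omega$ has a density in $\mathcal P_\Sigma$, then $g_{\rho_\kappa}$ is finite and convex.*

(b) *If $X$ is bounded above, then $\mathbb EX\le\rho_\kappa(X)\le H_\kappa(X)$. The second inequality is strict unless $X$ is constant.*

(c) *For integrable $X$, $\rho_\kappa(X)=\mathbb EX$ if and only if $X-\mathbb EX\le_{icx}\kappa(\mathcal E-1)$. This holds in particular if $\operatorname{osc}X\le\kappa$.*

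*Proof.* Since $\mathrm{ES}_u(\mathcal E)=1-\log u$, the inequality $\rho_1(X)\le c$ is equivalent to $X\le_{icx}c-1+\mathcal E$. It therefore implies $\mathbb E(X-t)_+\le e^{c-1-t}$ for all $t$. Conversely, these bounds give $\mathrm{ES}_u(X)\le c-\log u$ on taking $t=c-1-\log u$ in (1). Thus

$$\rho_1(X)=\sup_t\big\{t+1+\log\mathbb E(X-t)_+\big\}.\tag{3}$$

(a) Let $h\ge0$ be bounded and not almost everywhere zero. As in [6],

$$e^{\|\theta\|^2/2}\,\mathbb Eh(\theta+\omega)=\int h(y)\,e^{\|\theta\|^2/2}p(y-\theta)\,dy$$

is a mixture of log-convex functions of $\theta$, so it is log-convex by Hölder's inequality. Taking $h=(f-t)_+$ in (3) expresses $g_{\rho_1}$ as a supremum of convex functions. Finiteness follows from $\mathrm{ES}_{1/2}(X)-\log2\le\rho_1(X)\le\operatorname{ess\,sup}X$.

(b) The first inequality is the choice $u=1$. For the second, use $v_+\le e^{v-1}$, with equality only at $v=1$. For nonconstant $X$, every term in (3) is then strictly below $H_1(X)$. The supremum is attained, because $e^t\mathbb E(X-t)_+$ is continuous and vanishes as $t\to\pm\infty$.

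(c) The equivalence is the first step of the proof with $c=\mathbb EX$. If $\operatorname{osc}X\le1$, then $\mathrm{ES}_u(X)-\mathbb EX\le1-u\le-\log u$. ∎

To show that $\rho_\kappa$ cannot be improved, we compare it with a very large class of competitors.

**Definition 1.** A *risk functional* is a map $\rho$ from laws of bounded random variables to $(-\infty,\infty]$ that is nondecreasing for $\le_{st}$ and satisfies $\rho(X)\ge\mathbb EX$. It *convexifies* a noise distribution if $g_\rho$ is convex on $\mathbb R^k$ for every bounded $f$. A *convex risk measure* is a finite risk functional that is convex in $X$ and satisfies $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$.

No continuity is assumed. The condition $\rho\ge\mathbb E$ says that the surrogate is an upper bound on the expected cost, which is the property used in the suboptimality analysis of [6]. Both $H_\kappa$ and $\rho_\kappa$ are convex risk measures. Define also

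$$\underline\rho_\kappa(X)=\sup_{\ell\ge0}\big\{\mathbb E\,T_\ell X-\kappa\ell\big\}.$$

**Theorem 3.2 (Least Risk-Aversion).** *Let $\rho$ be a risk functional.*

(a) *If $\rho$ convexifies every density in $\mathcal P_\Sigma$, then $\rho\ge\rho_\kappa$. Thus $\rho_\kappa$ is the least risk functional with this property.*

(b) *If $\rho$ convexifies $\mathcal N(0,\Sigma)$, then $\rho\ge\underline\rho_\kappa$.*

*Proof.* Rounding $X$ down to a multiple of $\epsilon$ does not increase $\rho$, and it changes $\rho_1$ and $\underline\rho_1$ by at most $\epsilon$. The claims are trivial for constants. We may therefore assume

$$X\sim c_0+\sum_{i=1}^mw_i\mathbf 1\{U\le u_i\},\qquad w_i>0,\quad 0<u_i<1.$$

Suppose $\rho$ convexifies a noise $\omega$ for which there are $K>0$, $\delta\in(0,\infty]$ and a function $d\ge0$ such that

$$\mathbb P\big(d(h+\omega_1)\le s\big)=K\,\mathbb P(|Z+h|\le s)\qquad\text{whenever }s\ge0,\ s+|h|<\delta.\tag{4}$$

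Suppose also that $u_i=KN(x_i)$ with $0<x_i\le\bar x<\delta$. We claim that for every $\ell\ge0$,

$$\rho(X)\ge c_0+\sum_iw_i\,KN\big(\min(e^\ell x_i,\bar x)\big)-\ell.\tag{5}$$

For $z\in(0,\bar x]^m$, let

$$f_z(y)=c_0+\sum_iw_i\mathbf 1\{d(y_1)\le z_i\},\qquad r(z)=\rho(f_z(\omega)).$$

Then $r$ is nondecreasing in each coordinate and $r(x)=\rho(X)$. The events in $f_z$ are nested. So, for $|h|<\delta-\bar x$,

$$f_z(\pm he_1+\omega)\sim c_0+\sum_iw_i\mathbf 1\{U\le K\mathbb P(|Z+h|\le z_i)\}.$$

Since both signs give the same law, midpoint convexity yields

$$r(z)\le\rho\big(f_z(he_1+\omega)\big)+h^2/2.$$

Fix $\gamma\in(0,1)$. Uniformly for $s\in[\min_ix_i,\bar x]$,

$$\mathbb P(|Z+h|\le s)=N(s)-h^2s\phi(s)+O(h^4),\qquad N(e^{-\gamma h^2/2}s)=N(s)-\gamma h^2s\phi(s)+O(h^4).$$

For small $h$ the first quantity is at most the second. Put $\eta=\gamma h^2/2$. Monotonicity of $\rho$ gives

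$$r(z)\le r(e^{-\eta}z)+\eta/\gamma$$

for all sufficiently small $\eta>0$, uniformly over $z\in[\min_ix_i,\bar x]^m$.

Now let $z_i(t)=\min(e^tx_i,\bar x)$. Since $e^{-\eta}z(t+\eta)\le z(t)$, we get $r(z(t+\eta))\le r(z(t))+\eta/\gamma$. Summing over a fine partition of $[0,\ell]$ gives $r(z(\ell))\le\rho(X)+\ell/\gamma$. Bounding the left side below by the expectation and letting $\gamma\to1$ proves (5).

(b) Gaussian noise satisfies (4) with $K=1$, $\delta=\infty$ and $d(y)=|y|$. For large $\bar x$, (5) reads $\rho(X)\ge\mathbb ET_\ell X-\ell$.

(a) For an integer $n\ge2$, let

$$\delta=n^{-1/2},\qquad d(y)=\min_{j\in\mathbb Z,\,|j|\le n}|y-2j\delta|,\qquad p_1(y)=\frac{\phi(d(y))}{1+2nN(\delta)}.$$

Let $\omega_1$ have density $p_1$, and let the other coordinates be independent standard normals. The function $\log p_1(y)+y^2/2$ is a maximum of affine functions, so this noise lies in $\mathcal P_I$.

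If $s+|h|<\delta$, the set $\{y:d(y+h)\le s\}$ consists of $2n+1$ intervals, each within distance $\delta$ of its own grid point. Hence (4) holds with $K=(2n+1)/(1+2nN(\delta))$.

As $n\to\infty$, $KN(v\delta)\to v$ uniformly on $[0,1]$. The solutions of $KN(x_i)=u_i$ therefore satisfy $x_i/\delta\to u_i$, and we may take $\bar x=(1-\delta)\delta$ for large $n$. In the limit, (5) becomes

$$\rho(X)\ge c_0+\sum_iw_i\min(e^\ell u_i,1)-\ell=\mathrm{ES}_{e^{-\ell}}(X)-\ell.$$

Taking the supremum over $\ell$ completes the proof. ∎

### 3.1 INTERPRETATION

The entropic risk is the supremum of $\mathbb E_QX-\kappa\,\mathrm{KL}(Q\|\mathbb P)$ over all distributions $Q$. On an atomless space, $\rho_\kappa$ is the same supremum restricted to the conditional distributions $Q=\mathbb P(\cdot\mid A)$. For example, if $b\ge0$ and $\mathbb P(A)=u$, then

$$\rho_\kappa(b\mathbf 1_A)=\max\{bu,\;b+\kappa\log u\}.\tag{6}$$

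A bad event is charged only its expected cost, unless that cost is large compared with the logarithm of its rarity.

The class $\mathcal P_\Sigma$ is the natural scope of the theorem in [6]. The proof of Theorem 3.1(a) shows that $H_\kappa$ convexifies each of its members. Conversely, suppose $H_\kappa$ convexifies a positive continuous density $p$. Letting $e^{f/\kappa}$ tend to the indicator of a ball, and then shrinking the ball, shows that $\kappa\log p(-\theta)+\frac12\theta^TR\theta$ is convex. In the critical case $R=\kappa\Sigma^{-1}$, this says $p\in\mathcal P_\Sigma$.

Theorem 3.1 also contains the theorem of [6]. If $X$ is bounded above and $\mathcal E$ is independent of $X$, then (3) gives

$$\rho_1\big(X+\min(\mathcal E,n)\big)\uparrow H_1(X)+1.$$

One can generate $\mathcal E$ from an extra Gaussian coordinate, and limits of convex functions are convex.

### 3.2 GAUSSIAN NOISE

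For the rest of section 3, $\omega\sim\mathcal N(0,\Sigma)$. To go below $\rho_\kappa$ we need a sharper differential inequality.

**Lemma 1.** *Let $\Sigma=I$ and let $e$ be a unit vector.*

(a) *Let $h\ge0$ be bounded and not almost everywhere zero. Put $V_s=h(\theta+se+\omega)$ and $M(s)=\mathbb EV_s$. Then*

$$M''\ge\frac{(M')^2}{M}-D(V_s).$$

(b) *If neither $A$ nor its complement is null, then $\theta\mapsto\log a(\mathbb P(\theta+\omega\in A))+\frac12\|\theta\|^2$ is convex.*

The inequality used in [6] has $M$ in place of $D(V_s)$, and $D(V_s)<M$.

*Proof.* (a) Let $z=e^T\omega$. Then $M'=\mathbb E[V_sz]$ and $M''=\mathbb E[V_s(z^2-1)]$. With $\mu=M'/M$,

$$M''-(M')^2/M=\mathbb E\big[V_s\big((z-\mu)^2-1\big)\big].$$

Since $|z|\le_{st}|z-\mu|$, every event $A$ of probability $u$ satisfies

$$\mathbb E\big[\mathbf 1_A((z-\mu)^2-1)\big]\ge\int_0^u(a(v)^2-1)\,dv=-J(u).$$

Apply this to $A=\{V_s>t\}$ and integrate over $t>0$.

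(b) Along a line, let $u(s)$ be the probability and let $\beta=\log a(u)$. Part (a) gives $u''\ge(u')^2/u-J(u)$. Since $(\log a)'=1/J$,

$$\beta''\ge-1+\frac{(u')^2}{J(u)^2}\Big(\frac{J(u)}u-J'(u)\Big)\ge-1,$$

where the last step uses the concavity of $J$. ∎

We measure how far a risk functional lies above the bound of Theorem 3.2(b) by

$$\Delta_\rho(B)=\frac1\kappa\sup\big\{\rho(X)-\underline\rho_\kappa(X):\operatorname{osc}X\le\kappa B\big\}.$$

**Theorem 3.3 (The Gaussian Envelope).** *Let $\mathcal G$ be the set of risk functionals that convexify $\mathcal N(0,\Sigma)$.*

(a) *For every bounded $Y$, $\min_{\rho\in\mathcal G}\rho(Y)=\underline\rho_\kappa(Y)$.*

(b) *For every $B>0$,*

$$\Delta_{H_\kappa}(B)\ge\log(1+B)-1,\qquad\Delta_{\rho_\kappa}(B)\le1+\tfrac12\log\big(2\log(2+B)\big).$$

(c) *As $B\to\infty$,*

$$\inf_{\rho\in\mathcal G}\Delta_\rho(B)\ge\tfrac12\log\log B-\tfrac12\log\log\log B-O(1).$$

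*In particular, $\mathcal G$ has no least element, and $\rho_\kappa$ minimizes $\Delta_\rho(B)$ over $\mathcal G$ up to a factor $1+o(1)$.*

*Proof.* (a) By Theorem 3.2(b), it suffices to attain the bound. With $\inf\emptyset=\infty$, put

$$\rho(X)=\underline\rho_1(Y)+\inf\{\ell\ge0:X\le_{st}T_\ell Y\}.$$

This functional is monotone and $\rho(Y)=\underline\rho_1(Y)$. If $X\le_{st}T_\ell Y$, then $\mathbb EX\le\mathbb ET_\ell Y\le\underline\rho_1(Y)+\ell$. Hence $\rho\ge\mathbb E$.

Suppose $f(\theta_i+\omega)\le_{st}T_{\ell_i}Y$ for $i=0,1$, and let $\theta=(1-\tau)\theta_0+\tau\theta_1$ with $0<\tau<1$. To prove $\rho\in\mathcal G$, it is enough to show that $f(\theta+\omega)\le_{st}T_\ell Y$ for

$$\ell=(1-\tau)\ell_0+\tau\ell_1+\tfrac12\tau(1-\tau)\|\theta_1-\theta_0\|^2 .$$

At a level $t$ where $\{f>t\}$ is null or $\mathbb P(Y>t)=1$, the comparison is trivial. At any other level, all the probabilities involved lie in $(0,1)$, and the comparison follows from Lemma 1(b) with $A=\{f>t\}$.

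(b) For $X=\min(\mathcal E,B)$ we have $H_1(X)=\log(1+B)$. Theorems 3.1 and 3.2(b) give $\underline\rho_1(X)\le\rho_1(X)\le\rho_1(\mathcal E)=1$. This proves the first bound.

For the second, assume $0\le X\le B$ and fix $u\in(0,1]$. Put $x=\sqrt{2\log(2+B)}>1$ and $e^\ell=x/u$. Since $a(v)\ge v$ and $N$ is concave,

$$N(e^\ell a(v))\ge N(x)\min(1,v/u).$$

Substituting $v=\mathbb P(X>t)$ and integrating over $t>0$ gives

$$\mathbb ET_\ell X\ge N(x)\,\mathrm{ES}_u(X)\ge\mathrm{ES}_u(X)-Be^{-x^2/2}\ge\mathrm{ES}_u(X)-1.$$

Thus $\underline\rho_1(X)\ge\mathrm{ES}_u(X)+\log u-1-\log x$ for every $u$, as required.

Part (c) is proved in the appendix. ∎

The functional in the proof of (a) can take the value $+\infty$. For a class of benchmarks $Y$, a related construction gives convex risk measures.

**Theorem 3.4 (Benchmark Convexification).** *Let $Y=\varphi(\xi)$ be integrable, where $\varphi:\mathbb R\to\mathbb R$ is a smooth, concave, increasing bijection. Suppose $\underline\rho_\kappa(Y)<\infty$, and define*

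$$\rho^Y(X)=\underline\rho_\kappa(Y)+\inf\big\{c+\kappa\ell:\ c\in\mathbb R,\ \ell\ge0,\ X\le_{icx}T_\ell Y+c\big\}.$$

*Then $\rho^Y$ is a convex risk measure, and $g_{\rho^Y}$ is convex for every $f$ that is bounded above.*

The proof is in the appendix. The choice $Y=\kappa\xi$ has $T_\ell Y\sim Y+\kappa\ell$ and gives the explicit risk measure

$$\tilde\rho_\kappa(X)=\sup_{0<u\le1}\big\{\mathrm{ES}_u(X)-\kappa\,(\mathrm{ES}_u(\xi)-\mathbb E\xi)\big\}.$$

Here $q_\xi(v)=-\log v+\log(v/a(v))$, and the last term is strictly decreasing. Hence $\mathrm{ES}_u(\xi)-\mathbb E\xi>-\log u$ for $u<1$. Under exactly the hypotheses of [6], the last three functionals in the chain

$$\mathbb E\le\tilde\rho_\kappa\le\rho_\kappa\le H_\kappa$$

therefore all give convex problems.

### 3.3 ANALYSIS OF SUB-OPTIMALITY

Let $\bar f(\theta)=\mathbb Ef(\theta+\omega)$ and $\bar g(\theta)=\mathbb Eg(\theta+\omega)$, and assume that these are finite.

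**Definition 2.** Following [6], the *sensitivity function* is $\mathrm S_{\rho,f}(\theta)=\rho(f(\theta+\omega))-\bar f(\theta)$.

Suppose $\theta_\rho$ minimizes $g_\rho$ and $\theta^*$ minimizes $\bar g$ over $\mathcal C$. Up to an additive constant, $g_\rho=\bar g+\mathrm S_{\rho,f}$, and $\mathrm S_{\rho,f}\ge0$. As in [6, Theorem 3.2], it follows that

$$\bar g(\theta_\rho)-\bar g(\theta^*)\le\mathrm S_{\rho,f}(\theta^*).\tag{7}$$

For the entropic risk, the right side vanishes only if $f$ is almost everywhere constant. For $\rho_\kappa$, Theorem 3.1(c) gives the following.

**Corollary 1 (Exactness).** *If $f(\theta^*+\omega)-\bar f(\theta^*)\le_{icx}\kappa(\mathcal E-1)$, then every minimizer of the convex function $g_{\rho_\kappa}$ over $\mathcal C$ is a global minimizer of $\bar g$ over $\mathcal C$.*

We give two examples, both with $\Sigma=R=I$.

*Exactness for a nonconvex problem.* Let $k=1$ and $f(y)=\frac{m^2}4\mathbf 1\{|y-m|\le1\}$, with $m$ large. Then $\bar g''(m)=1-m^2\phi(1)/2<0$, so $\bar g$ is not convex. Its minimizer on $\mathbb R$ satisfies $(\theta^*)^2\le2\bar f(0)\le1$. Therefore $\mathbb P(|\theta^*+\omega-m|\le1)\le e^{-(m-2)^2/2}\le e^{-m^2/4}$. By (6), the sensitivity at $\theta^*$ is zero.

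*An unbounded gain over the entropic risk.* Let $\mathcal C=\mathbb R\times\{0\}$ and

$$f(y)=\mathbf 1\{y_1<0\}\min(-\log\Phi(y_2),B).$$

On $\mathcal C$ we have $f(\theta+\omega)\sim\min\big((\mathcal E+\log\Phi(-\theta_1))_+,B\big)$. By (2), Corollary 1 applies for every $B$.

The entropic surrogate with $\alpha=1$ is $\log(1+B\Phi(-\theta_1))+\theta_1^2/2$. As $B\to\infty$, its derivative at any fixed $\theta_1$ tends to $\theta_1-\phi(\theta_1)/\Phi(-\theta_1)<0$. Its minimizer therefore tends to infinity. Since $0\le\bar f\le1$ on $\mathcal C$, so does its suboptimality.

#### 3.3.1 BOUNDING THE SENSITIVITY FUNCTION

For $L>0$, let $\mathrm{Lip}(L)$ be the set of bounded $f$ with $|f(x)-f(y)|\le L\|\Sigma^{-1/2}(x-y)\|$. A Euclidean Lipschitz constant $L_0$ gives $L=L_0\sqrt{\lambda_{\max}(\Sigma)}$. With the best permitted $\alpha$, [6, Theorem 3.4] then bounds the sensitivity by $L^2/(2\kappa)$. We find the smallest bound that any universal convexification can achieve.

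**Theorem 3.5 (Lipschitz Functions).** *We have*

$$\min_{\rho\in\mathcal G}\ \sup_{f\in\mathrm{Lip}(L),\ \theta\in\mathbb R^k}\mathrm S_{\rho,f}(\theta)=\underline\rho_\kappa(LZ),$$

*and the minimum is attained by the convex risk measure $\rho^{LZ}$. Moreover:*

(a) *The value is zero if and only if $L\le\kappa/D(Z)$. This includes all $L\le\kappa/\sqrt2$.*

(b) *The value is always strictly less than $L^2/(2\kappa)$.*

(c) *As $L/\kappa\to\infty$, the value is $L^2/(2\kappa)-\kappa\log(L/\kappa)+O(\kappa)$.*

*Proof.* Let $\psi(x)=-\Phi^{-1}(N(e^{-x}))$. This is a smooth increasing bijection of $\mathbb R$ with $\psi(\xi)\sim Z$. It is concave by Lemma 3 in the appendix. In particular, $T_\ell(LZ)\sim L\psi(\xi+\ell)$ is integrable.

Let $f_n(y)=\max(-n,\min(Ly_1,n))$ and $Y_n=f_n(\omega)$. Then $f_n\in\mathrm{Lip}(L)$ and $\mathbb EY_n=0$. Dominated convergence gives $\mathbb ET_\ell Y_n\to\mathbb ET_\ell(LZ)$ for each $\ell$. Also $Y_n\le_{icx}LZ$ by (2), so $\underline\rho_1(Y_n)\le\rho_1(Y_n)\le\rho_1(LZ)$. Hence

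$$\underline\rho_1(LZ)\le\liminf_n\underline\rho_1(Y_n)\le\rho_1(LZ).\tag{8}$$

The first inequality and Theorem 3.2(b) give the minimax lower bound.

By (3) and a Gaussian change of measure,

$$\rho_1(LZ)=\frac{L^2}2+\log\sup_\mu\mathbb E\big[V_+e^{1-V}\big],\qquad V\sim\mathcal N(\mu,L^2).$$

The supremum is attained, so it is less than $1$. Bounding the density of $V$ shows that it is also at most $e/(L\sqrt{2\pi})$. With (8), this proves (b) and the upper bound in (c). It also shows that Theorem 3.4 applies to $Y=LZ$.

The Gaussian isoperimetric inequality [2] states that $\mathbb P(\omega\in A)\ge\Phi(x)$ implies $\mathbb P(\operatorname{dist}(\omega,A)\le r)\ge\Phi(x+r)$ for $r\ge0$. Applied to the sublevel sets of $f\in\mathrm{Lip}(L)$, it shows that $f(\theta+\omega)\sim\chi(LZ)$ for some nondecreasing 1-Lipschitz $\chi$. By (2),

$$f(\theta+\omega)\le_{icx}LZ+\bar f(\theta).$$

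Taking $\ell=0$ and $c=\bar f(\theta)$ in the definition of $\rho^{LZ}$ gives the minimax upper bound.

For (a), the function $\ell\mapsto L\,\mathbb E\psi(\xi+\ell)-\ell$ is concave and vanishes at $0$. By monotone convergence and Lemma 2(b) in the appendix, its right derivative there is $LD(Z)-1$. By Fubini's theorem and Cauchy–Schwarz,

$$D(Z)=\int_0^1q_Z(v)\,(1-a(v)^2)\,dv\le\sqrt{\operatorname{Var}(Z^2)}=\sqrt2 .$$

For the lower bound in (c), choose $e^{-\ell}=\Phi(-L)$, so that $\ell=L^2/2+\log L+O(1)$. We use

$$\mathbb P(T_\ell Z\le t)\le\exp\big(-\tfrac12e^{2\ell}a(\Phi(-t))^2\big).$$

For $0\le t\le L$,

$$e^\ell a(\Phi(-t))\ge\frac{\Phi(-t)}{\Phi(-L)}\ge e^{(L^2-t^2)/2}\ge e^{L(L-t)/2}.$$

For $t<0$, we have $a(\Phi(-t))\ge|t|$. Together these give $\int_{-\infty}^L\mathbb P(T_\ell Z\le t)\,dt=O(1/L)$. Hence $\mathbb ET_\ell Z\ge L-O(1/L)$ and $\underline\rho_1(LZ)\ge L^2-\ell-O(1)$. ∎

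By (7), the value in Theorem 3.5 also bounds the suboptimality of the solution obtained with $\rho^{LZ}$.

## 4 CONTROL PROBLEMS

Consider the system studied in [6], with $x_1$ fixed and a finite horizon:

$$x_{t+1}=\mathcal F(x_t,y_t,\epsilon_t,t),\qquad y_t=K_tv(x_t,t)+\omega_t .$$

The control noises $\omega_t\sim\mathcal N(0,\Sigma_t)$, with $\Sigma_t\succ0$, are independent of each other and of the disturbances $\epsilon$. Let $V$ be a cost that depends on the state trajectory and is bounded above.

**Theorem 4.1.** *Let $\kappa>0$. If $\|v\|\le1$ and $R_t\succeq\kappa\Sigma_t^{-1}$ for all $t$, then*

$$\rho_\kappa(V)+\frac12\sum_t\operatorname{tr}(K_t^TR_tK_t)$$

*is convex in the gains $K=(K_t)$.*

*Proof.* Rescale so that $\kappa=1$. As observed in [6], the sequences $y$ and $\epsilon$ determine the trajectory without reference to $K$. Given $\epsilon$, the log-density of $y$ is a constant minus $\frac12\sum_t\|\Sigma_t^{-1/2}(y_t-K_tv(x_t,t))\|^2$. Since $\|\Sigma_t^{-1/2}K_tv\|^2\le\operatorname{tr}(K_t^TR_tK_t)$, adding the penalty makes this a convex quadratic in $K$. Hölder's inequality and (3) finish the proof as in Theorem 3.1(a). ∎

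For open-loop control ($v\equiv1$), the penalty is the control cost. The objective then lies strictly below the entropic risk of the total cost used in [6], unless $V$ is constant. With feedback, the penalty is only an upper bound on the control cost, and we make no claim that one objective dominates the other.

## 5 CONCLUSION AND FUTURE WORK

The entropic risk is more conservative than universal convexification requires. Over the noise class $\mathcal P_\Sigma$, the least conservative choice is exactly $\rho_\kappa$. For Gaussian noise, the pointwise limit is $\underline\rho_\kappa$, and the best uniform distance from it on costs of range $\kappa B$ is $(\frac12+o(1))\kappa\log\log B$.

We do not know whether convex risk measures alone reach the Gaussian envelope at every law. Our results concern convexity and approximation, and we have not studied the sample complexity of minimizing the new surrogates.

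## APPENDIX

### A.1 PROOF OF THEOREM 3.3(c)

For large $B$, put $m=\sqrt{\log\log B}$, $\epsilon=m^{-3}$ and $b=m^7<B/2$. Define

$$A_1=\{|y_1|\le\epsilon\},\qquad A_2=A_1\cup\{|y_1-m|\le\epsilon\},\qquad f=-b\,\mathbf 1_{A_1^c}-(B-b)\,\mathbf 1_{A_2^c}.$$

Let $X_s=f(se_1+\omega)$, so that $\operatorname{osc}X_s=B$. Write $a_i(s)=a(\mathbb P(se_1+\omega\in A_i))$ and $\bar N=1-N$. Then

$$-\underline\rho_1(X_s)=\inf_{\ell\ge0}\big\{\ell+b\,\bar N(e^\ell a_1(s))+(B-b)\,\bar N(e^\ell a_2(s))\big\}.\tag{9}$$

Let $\asymp$ denote equality up to absolute constant factors. Since $a(u)\asymp u$ for $u\le\frac12$,

$$a_1(s)\asymp\epsilon e^{-s^2/2}\quad(0\le s\le m^3),\qquad a_2(0)\asymp a_2(m)\asymp\epsilon .$$

We estimate $F(s)=\underline\rho_1(X_s)+s^2/2-\log\epsilon$ at three points.

*At $s=0$.* If $e^\ell a_2\le\sqrt{\log B}$, the last term in (9) is at least $B^{1/3}$, which exceeds $m^2/2-\log a_2$. Otherwise $\ell\ge m^2/2-\log a_2$. Hence $F(0)\le-m^2/2+O(1)$.

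*At $s=m^3$.* If $e^\ell a_1\le1$, the middle term is at least $\bar N(1)m^7$, which exceeds $-\log a_1=m^6/2+O(\log m)$. Otherwise $\ell\ge-\log a_1$. Hence $F(m^3)\le O(1)$.

*At $s=m$.* Choose $e^\ell=m/a_1$. The middle term is at most $m^7e^{-m^2/2}=o(1)$. Since $e^\ell a_2\asymp m\sqrt{\log B}$, the last term is also $o(1)$. Hence $F(m)\ge-\log m-O(1)$.

Now let $\rho\in\mathcal G$. The function $\rho(X_s)+s^2/2-\log\epsilon$ is convex. By Theorem 3.2(b), it lies between $F$ and $F+\Delta_\rho(B)$. Therefore

$$F(m)\le(1-m^{-2})F(0)+m^{-2}F(m^3)+\Delta_\rho(B).$$

This gives $\Delta_\rho(B)\ge m^2/2-\log m-O(1)$, with constants independent of $\rho$. ∎

### A.2 PROOF OF THEOREM 3.4

**Lemma 2.**

(a) *If $V\le_{icx}W$ and the two means are finite and equal, then $D(V)\le D(W)$.*

(b) *If $\chi$ is nondecreasing and locally Lipschitz, then $D(\chi(\xi))=\mathbb E\chi'(\xi)$.*

*Proof.* (a) The function $J$ is continuous and concave and vanishes at $0$ and $1$. Hence $J(v)=\int_0^1(\min(u,v)-uv)(-J''(u))\,du$. By Tonelli's theorem,

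$$D(V)=\int_0^1u\,(\mathrm{ES}_u(V)-\mathbb EV)\,(-J''(u))\,du,$$

and $-J''\ge0$.

(b) The density of $\xi$ at $x$ is $2e^{-x}\phi(e^{-x})=J(\mathbb P(\xi>x))$. Substitute $t=\chi(x)$ in the definition of $D$. ∎

*Proof of Theorem 3.4.* Write $Y_\ell=\varphi(\xi+\ell)$. This is integrable for $\ell\ge0$, since it lies between $Y$ and an affine function of $\xi$.

*Axioms.* Monotonicity and $\rho^Y(X+c)=\rho^Y(X)+c$ are clear. The pair $\ell=0$, $c=\operatorname{ess\,sup}X-\mathbb EY$ is feasible, so $\rho^Y(X)<\infty$. Every feasible pair satisfies

$$\mathbb EX\le\mathbb EY_\ell+c\le\underline\rho_1(Y)+\ell+c,$$

so $\rho^Y\ge\mathbb E$. For $X=0$, the least feasible $c$ is $-\mathbb EY_\ell$, which gives $\rho^Y(0)=0$. Finally, $\mathrm{ES}_u(Y_\ell)=\frac1u\int_0^u\varphi(\ell-\log a(v))\,dv$ is concave in $\ell$. The constraint is thus jointly convex in $(X,c,\ell)$, and $\rho^Y$ is convex.

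*Reduction.* First let $f$ be bounded. Put $X_s=f(\theta+se+\omega)$ for $0\le s\le s_1$, where $\|e\|=1$. Choose feasible pairs $(c_0,\ell_0)$ and $(c_1,\ell_1)$ at the two endpoints. Let $\ell(s)$ interpolate $\ell_0$ and $\ell_1$ with $\ell''=-1$. Then $\ell(s)>0$ in the interior. The least feasible $c$ for $X_s$ and $\ell(s)$ is

$$\Gamma(s)=\sup_{0<u\le1}\big\{\mathrm{ES}_u(X_s)-\mathrm{ES}_u(Y_{\ell(s)})\big\}.$$

It suffices to show that $\Gamma$ is convex. Indeed,

$$\rho^Y(X_s)+s^2/2\le\underline\rho_1(Y)+\Gamma(s)+\ell(s)+s^2/2,$$

the right side is then convex, and its endpoint values can be made arbitrarily close to those of the left side.

As $u\to0$, $\mathrm{ES}_u(Y_\ell)\ge\mathrm{ES}_u(Y)\to\infty$. The supremum can therefore be restricted to a fixed interval $[u_0,1]$, on which the expression is jointly continuous in $(u,s)$. So $\Gamma$ is continuous and the supremum is attained.

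We show that at each interior point $s_*$, $\Gamma$ is touched from below by a $C^2$ function whose second derivative at $s_*$ is nonnegative. Then, for every $\epsilon>0$, the function $\Gamma(s)+\epsilon s^2$ minus an affine function has no interior local maximum. Convexity of $\Gamma$ follows.

Put $\ell_*=\ell(s_*)$, $c_*=\Gamma(s_*)$, $X=X_{s_*}$ and $W=Y_{\ell_*}+c_*$. Then $X\le_{icx}W$, and $\mathrm{ES}_u(X)=\mathrm{ES}_u(W)$ for some $u\in(0,1]$.

*Case $u=1$.* The means agree, so Lemma 2 gives $D(X)\le D(W)=\mathbb E\varphi'(\xi+\ell_*)$. This is finite, since $\ell_*\varphi'(\xi+\ell_*)\le Y_{\ell_*}-Y$. By concavity of $\varphi$,

$$\Gamma(s)\ge\mathbb EX_s-\mathbb EY_{\ell_*}-D(W)\,(\ell(s)-\ell_*),$$

with equality at $s_*$. Apply Lemma 1(a) to $f$ plus a large constant. It shows that the right side has second derivative at least $D(W)-D(X)\ge0$ at $s_*$.

*Case $u<1$.* Let $t=q_W(u)$. By (1),

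$$t+\tfrac1u\mathbb E(X-t)_+\ge\mathrm{ES}_u(X)=\mathrm{ES}_u(W)=t+\tfrac1u\mathbb E(W-t)_+.$$

Together with $X\le_{icx}W$, this gives $\mathbb E(X-t)_+=\mathbb E(W-t)_+>0$. Define

$$M(s)=\mathbb E(X_s-t)_+,\qquad G(\ell,c)=\mathbb E\big(\varphi(\xi+\ell)+c-t\big)_+ .$$

Let $p_\xi$ be the density of $\xi$. The formula

$$G(\ell,c)=\int_{\varphi^{-1}(t-c)}^\infty(\varphi(x)+c-t)\,p_\xi(x-\ell)\,dx$$

shows that $G$ is smooth and $G_c>0$. The density $p_\xi$ is log-concave, and so is the positive part of a concave function. Marginals of log-concave functions are log-concave by Prékopa's theorem [12]. Hence $G$ is log-concave, that is, $\nabla^2G\preceq\nabla G\,\nabla G^T/G$.

Since $(X-t)_+\le_{icx}(W-t)_+$ with equal means, Lemma 2 gives

$$D\big((X-t)_+\big)\le D\big((W-t)_+\big)=G_\ell(\ell_*,c_*).$$

By the implicit function theorem, the equation $G(\ell(s),c(s))=M(s)$ defines a smooth $c(s)$ near $s_*$ with $c(s_*)=c_*$. Since $M(s)\le G(\ell(s),\Gamma(s))$, we have $c(s)\le\Gamma(s)$. Differentiating the equation twice at $s_*$, and using $\ell''=-1$ and log-concavity, gives

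$$M''\le G_c\,c''-G_\ell+(M')^2/M.$$

Lemma 1(a) gives $M''\ge(M')^2/M-G_\ell$. Hence $c''(s_*)\ge0$, which completes the proof for bounded $f$.

*Functions bounded only above.* Apply the result to $\max(f,-n)$. For fixed $\theta$ and $\ell$, the least feasible $c$ is the maximum of a continuous function of $u$ over an interval $[u_0,1]$ that does not depend on $n$. These functions decrease in $n$. By compactness, their maxima decrease to the supremum of their limit. The infimum over $n$ commutes with the infimum over $\ell$. Thus $g_{\rho^Y}$ is a pointwise limit of convex functions. ∎

### A.3 THE GAUSSIAN BENCHMARK

**Lemma 3.** *The function $\psi(x)=-\Phi^{-1}(N(e^{-x}))$ is concave.*

*Proof.* For $u\in(0,1)$, write $z=\Phi^{-1}(u)$, $a=a(u)$ and $\mathcal I(u)=\phi(z)$. At $u=N(e^{-x})$ we have $\psi'(x)=J(u)/\mathcal I(u)$. It therefore suffices to show that $J/\mathcal I$ is nondecreasing in $u$, that is,

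$$w:=\mathcal IJ'-\mathcal I'J=\phi(z)(1-a^2)+2za\phi(a)\ge0.$$

The function $w$ tends to $0$ at both ends of $(0,1)$. From $\mathcal I''=-1/\mathcal I$ and $J''=-a/\phi(a)$,

$$w'=\frac{a}{\phi(z)\phi(a)}\big(2\phi(a)^2-\phi(z)^2\big).$$

This has the sign of $\log2-(a^2-z^2)$.

Let $\nu(y)=y\Phi(-y)/\phi(y)$. Since $1-u=\Phi(-z)=2\Phi(-a)$,

$$(1-u)\frac d{du}(a^2-z^2)=2\big(\nu(a)-\nu(z)\big).$$

This is positive when $z\le0$. It is also positive when $z>0$, because $a>z$ and $\nu(y)=\int_0^\infty e^{-v-v^2/(2y^2)}\,dv$ is increasing for $y>0$. So $w'$ changes sign at most once, from positive to negative. Since $w$ vanishes at both ends, $w\ge0$. ∎
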